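# Distances for Markov Chains Need Quadratic Time, Even to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled graphs are often compared by coupling their random walks. The Weisfeiler-Lehman (WL) distance, the optimal transition coupling (OTC) distance and the discounted WL distance, which is a bisimulation metric, all arise in this way. Their algorithms work on all pairs of states. We show that this quadratic cost cannot be avoided, even on graphs of out-degree two and even if almost all accuracy is given up. Assuming NC-SETH, for all constants $\eta,\varepsilon>0$, no algorithm running in time $O(n^{2-\varepsilon})$ can tell distance at most $\eta$ from distance at least $1-\eta$. A single reduction proves this for all three distances, and for the discounted WL distance the exponent is optimal. With a fixed discount, even an approximation factor of $2^{n^{\Omega(1)}}$ is ruled out. For exact computation we need no hypothesis: no deterministic multitape Turing machine compares the discounted WL distance with a threshold in time $O(n^{2-\varepsilon})$.

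## 1 Introduction

Many data sets consist of (directed) graphs with node attributes, and learning from them requires a way to measure how far apart two graphs are. One successful approach replaces each graph by its random walk and asks how well the two walks can be coupled. It gives the WL distance of Chen et al. (2022) and the OTC distance of O'Connor et al. (2022). Brugère, Wan and Wang (2024) placed these at the two ends of one family, the *Optimal Transport Markov (OTM)* distances, and singled out the *discounted WL distance* as a member suited to learning. Calo et al. (2024) observed that such discounted distances are bisimulation metrics, which have long been used in verification (Desharnais et al., 1999) and reinforcement learning (Ferns et al., 2004).

The obstacle to using these distances is speed. The algorithms keep a value for every pair of states, so they take $n^2$ time even on graphs with $O(n)$ edges. Brugère et al. point to running time as a limitation and ask for cheaper approximations. There were grounds for optimism. Whether two states are at distance zero can be decided in near-linear time (Derisavi et al., 2003). Edit distance, another metric with a quadratic dynamic program, has constant-factor approximations in time $n^{1+\varepsilon}$ (Andoni and Nosatzki, 2020). Bisimulation metrics are P-complete (Chen et al., 2012), but this says nothing about the exponent.

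**Our contributions.** We show that strongly subquadratic approximation is impossible in general. Items 1 and 2 assume NC-SETH (Section 2.2), and items 3 and 4 assume nothing.

1. Telling distance near $0$ from distance near $1$ takes time $n^{2-o(1)}$ for the WL, discounted WL and OTC distances (Theorem 4.2 and Corollary 4.3). The chains are stationary, irreducible and aperiodic, with out-degree two and constantly many labels. The algorithm of Brugère et al. therefore has the optimal exponent on such graphs.
2. Multiplicative approximation is as hard, even within a factor $2^{n^{\Omega(1)}}$. This holds for every fixed discount, and also for the depth-$k$ WL distance between undirected graphs of degree at most four (Theorem 4.4).
3. A subquadratic algorithm for the crude problem of item 1 would yield a subquadratic approximation scheme (Proposition 4.5).
4. Exact computation of the discounted WL distance takes time $n^{2-o(1)}$ on multitape Turing machines (Theorem 5.1).

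The usual fine-grained reduction encodes each half of an instance in one of the two objects being compared. For a metric, the triangle inequality typically limits such a reduction to a factor of three. We first obtain a gap of only $n^{-o(1)}$, from an interactive proof whose verifier's memory is split between the two chains. We then amplify the gap by operations in which *each* new chain contains copies of *both* old ones.

**Relation to the causal distance of Ben Daniel (2026).** The closest earlier work studies couplings of two programs that read fair bits. It shows that a coupling can act as the prover of a public-coin protocol, by choosing the difference of the two tapes. We use this device. That paper derives PSPACE-completeness for succinct programs, and gives the polynomial-time dynamic program for explicit ones. We determine the exponent in the explicit case, so the whole reduction may lose only a factor $n^{o(1)}$.

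**Relation to other lower bounds.** Proof systems were brought to fine-grained complexity by Abboud et al. (2017) and Chen et al. (2019). Their approximation results concern closest pairs and similarity scores, whereas ours concern one value of a metric. Our protocol combines the degree reduction of Shen (1992) with the gate-by-gate scheme of Goldwasser et al. (2008). Our amplification follows ideas of Sahai and Vadhan (2003) and Valiant (1984). Deriving unconditional bounds from games and the time hierarchy theorem goes back to Adachi et al. (1984); see also Berkholz (2012).

## 2 Preliminaries

All proofs are in Appendix A.

### 2.1 Markov Chains and Their Distances

A finite Markov chain $\mathcal X=(\mathbf X,m^{\mathbf X}_\bullet,\nu^{\mathbf X})$ has a state space, a transition kernel and an initial distribution. It is *stationary* if $\nu^{\mathbf X}$ is. States carry labels, and the cost $C(x,y)$ is $0$ for equal labels and $1$ otherwise. We write $n$ for a bound on the number of states.

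A *Markovian coupling* of $\mathcal X$ and $\mathcal Y$ is a possibly time-inhomogeneous Markov chain $(X_t,Y_t)$. Its initial law couples $\nu^{\mathbf X}$ and $\nu^{\mathbf Y}$, and its transitions from $(x,y)$ couple $m_x^{\mathbf X}$ and $m_y^{\mathbf Y}$.

**The OTM distances.** For a distribution $p$ on $\mathbb N$, put
$$d^p_{\rm OTM}(\mathcal X,\mathcal Y)=\inf\sum_t p(t)\,\mathbb E\,C(X_t,Y_t),$$
where the infimum is over Markovian couplings. The point mass at $k$ gives $d^{(k)}_{\rm WL}$, and $d^{(\infty)}_{\rm WL}=\sup_k d^{(k)}_{\rm WL}$. The law $p(t)=\delta(1-\delta)^t$ gives the discounted WL distance $d^{(\infty)}_{{\rm WL},\delta}$. The distance $d_{\rm OTC}$ is the least value of $\mathbb E\,C(X_0,Y_0)$ over stationary time-homogeneous Markovian couplings.

We use two facts from Brugère et al. (2024, Sections 3 and 4). First, for stationary chains,
$$\sum_k p(k)\,d^{(k)}_{\rm WL}\le d^p_{\rm OTM}\le d_{\rm OTC}.\tag{1}$$
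Second, let $d_{\rm W}(\alpha,\beta;C)$ denote the optimal transport cost, and set
$$C^{(0)}=C,\qquad C^{(j+1)}(x,y)=\delta C(x,y)+(1-\delta)\,d_{\rm W}\big(m^{\mathbf X}_x,m^{\mathbf Y}_y;C^{(j)}\big).\tag{2}$$
Then $d_{\rm W}(\nu^{\mathbf X},\nu^{\mathbf Y};C^{(k)})$ equals $d^{(k)}_{\rm WL}$ when $\delta=0$. When $\delta>0$ it is within $2(1-\delta)^k/\delta$ of $d^{(\infty)}_{{\rm WL},\delta}$.

**Binary walks.** A *binary walk* is the simple random walk on a labeled directed graph with out-degrees one or two. One step of (2) then costs $O(n^2)$ operations. The final transport problem can be solved to constant additive error in time $\tilde O(n^2)$ (Altschuler et al., 2017). So any constant additive error is achieved in time $\tilde O(n^2k)$ for $d^{(k)}_{\rm WL}$, and in time $\tilde O(n^2/\delta)$ for $d^{(\infty)}_{{\rm WL},\delta}$.

**Masks.** A binary walk is driven by one fair coin per step. Every coupling of two fair coins has the form $(r,r\oplus e)$, with $r$ fair and independent of the *mask* $e$. Hence every Markovian coupling of binary walks can be realized by choosing a mask before each coin is tossed. Conversely, masks that depend only on the time and the current pair of states define a Markovian coupling.

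### 2.2 The Hardness Hypothesis

*NC-SETH* (Abboud et al., 2016) states that there is no $\varepsilon>0$ for which satisfiability of polynomial-size, polylogarithmic-depth circuits on $N$ variables is decidable in time $O(2^{(1-\varepsilon)N})$. Our reductions are deterministic, so the randomized hypothesis gives the same bounds against randomized algorithms.

We reduce from a more general problem. An instance of *Formula-Pair* consists of a fan-in-two Boolean formula $F$ of depth $D=N^{o(1)}$ and two lists $(A_i)$, $(B_j)$. Each list has $2^N$ strings of at most $2^D$ bits. The question is whether $F(A_i,B_j)=1$ for some $i,j$. An algorithm with running time $2^{(2-\varepsilon)N+o(N)}$ would refute NC-SETH: split the variables of the circuit into two halves and list all assignments to each.

**Remark 2.1 (Status of the hypothesis).** ETH, and with it SETH, was refuted in 2026; see MIT Hardness Group et al. (2026). Those hypotheses concern $k$-CNF formulas. NC-SETH allows circuits of any polynomial size, and to our knowledge it remains open; see the discussion in arXiv:2612.20017.

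## 3 Coin Programs

This section develops the gap amplification. It is convenient to allow, temporarily, coins that the coupling may not alter. The proofs are in Appendix A.1.

**Definition 1 (Coin programs).** A *coin program* of length $T$ and width $W$ has layers $S_0,\dots,S_T$ of at most $W$ states, with $|S_0|=1$. It has transition maps $S_{t-1}\times\{0,1\}\to S_t$, an output map on $S_T$, and a set of *locked* steps. A *pair* $(P,Q)$ consists of two programs with the same length and locked steps. It is *Boolean* if the outputs are bits.

At step $t$ a *strategy* chooses a mask $e_t$, using the past and private randomness. Then a fair coin $r_t$ is tossed, $P$ reads $r_t$, and $Q$ reads $r_t\oplus e_t$. The strategy is *legal* if $e_t=0$ at all locked steps. We write $\partial(P,Q)$ for the least probability, over legal strategies, that the outputs differ.

Without locked steps, $\partial$ is the causal distance of Ben Daniel (2026). It is symmetric, and $\partial(P,P)=0$. By backward induction, some optimal strategy depends only on the current pair of states. Every strategy, legal or not, satisfies
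$$\Pr(\text{the outputs differ, or some locked mask is nonzero})\ge\partial(P,Q),\tag{3}$$
because it can be made legal by playing zero masks from its first illegal move on.

All constructions below take time near-linear in the length times the width of the result.

**Proposition 3.1 (Operations).** *Take Boolean pairs with distances $\partial,\partial'$, lengths $T,T'$ and widths $W,W'$. One can construct Boolean pairs with the following parameters.*

- (a) *Distance $\partial\partial'$, length $T+T'$, width $\max(W,2W')$.*
- (b) *Distance $\lambda\partial$, length $T+j$, width $O(W)$, for any $\lambda\in[0,1]\cap2^{-j}\mathbb Z$.*
- (c) *Distance $\frac12\big(1-(1-\partial)^{32}\big)$, length $O(T)$, width $O(W)$.*

These identities are exact, so they can be iterated without losing a very small gap.

**Proposition 3.2 (Polarization).** *Fix $\xi>0$. Given a Boolean pair of distance $\partial$ and rationals $a\in[\frac14,1]$ and $g\in(0,1]$, one can construct a Boolean pair of distance $\partial'$ such that*
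$$\partial\le a\ \Rightarrow\ \partial'\le\xi,\qquad\quad \partial\ge a+g\ \Rightarrow\ \partial'\ge\tfrac1{10}.$$
*The length and width grow by a factor $\mathrm{poly}(1/g)$.*

It remains to remove the locks and return to stationary chains. Fix $\zeta\in(0,1)$, and let $w$ be a power of two with $7\cdot2^{-w}\le\zeta$.

**Proposition 3.3 (Unlocking).** *Fix an integer $M\ge1$. A Boolean pair of distance $\partial$, length $T$ and width $W$ can be turned into a pair with no locked steps, length $\mathrm{poly}(T)$ and width $W\,\mathrm{poly}(T)$, whose distance $\hat\partial$ satisfies*
$$1-(1-\partial)^M-\zeta\le\hat\partial\le M\partial.$$
*Each new program outputs $2w$ bits, and the first $w$ of them are the last $w$ coins it read.*

**Proposition 3.4 (Stationary chains).** *A pair produced by Proposition 3.3, of length $\hat T$ and width $\hat W$, can be turned into two stationary, irreducible, aperiodic binary walks with $O(\hat T\hat W)$ states and at most $4^w+1$ labels. For an explicit $k_0=O(\hat T)$ they satisfy*
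$$d_{\rm OTC}\le\hat\partial,\qquad d^{(k)}_{\rm WL}\ge1-4(1-\hat\partial)-5\zeta\quad\text{for all }k\ge k_0.$$

## 4 Hardness of Approximating the OTM Distances

The proofs for this section are in Appendix A.2.

### 4.1 Additive Approximation

We first encode a search over $2^{2N}$ pairs in two short programs of width about $2^N$.

**Proposition 4.1 (A small gap).** *In time $2^{N+o(N)}$, a Formula-Pair instance can be mapped to a Boolean pair of length $N^{O(1)}$ and width $2^{N+o(N)}$, together with rationals $a\in[\frac14,\frac12]$ and $g\ge2^{-o(N)}$. If there is no satisfying pair, then $\partial=a$. Otherwise $\partial\ge a+g$.*

Section 3 turns this into our main result. It bounds the largest distance in (1) from above and the smallest from below, so it also controls the distances in between.

**Theorem 4.2 (Main theorem).** *Fix $\eta\in(0,\frac12)$. In time $2^{N+o(N)}$, a Formula-Pair instance can be mapped to an integer $k_0=2^{o(N)}$ and two stationary, irreducible, aperiodic binary walks with at most $2^{N+o(N)}$ states and $O_\eta(1)$ labels, such that:*

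- *if there is no satisfying pair, then $d_{\rm OTC}\le\eta$;*
- *if there is one, then $d^{(k)}_{\rm WL}\ge1-\eta$ for all $k\ge k_0$.*

**Corollary 4.3 (Quadratic time is necessary).** *Assume NC-SETH, and fix $\eta\in(0,\frac12)$, $\varepsilon>0$ and $c\ge0$. For such walks, no algorithm distinguishes distance at most $\eta$ from distance at least $1-\eta$*

- *in time $O(n^{2-\varepsilon})$, for $d_{\rm OTC}$ or $d^{(\infty)}_{\rm WL}$;*
- *in time $O(n^{2-\varepsilon}k^c)$, for $d^{(k)}_{\rm WL}$;*
- *in time $O(n^{2-\varepsilon}\delta^{-c})$, for $d^{(\infty)}_{{\rm WL},\delta}$.*

Here $k$ and $\delta$ are part of the input. In the last two cases the exponent of $n$ matches the upper bounds of Section 2.1.

### 4.2 Multiplicative Approximation

The depth in Corollary 4.3 grows slowly with $n$. For multiplicative error, with the answer given in floating point, the discount can be held fixed.

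**Theorem 4.4.** *Assume NC-SETH and fix $\varepsilon\in(0,1)$. No algorithm running in time $O(n^{2-\varepsilon})$ approximates either of the following within a factor $2^{n^{\varepsilon/4}}$, even with two labels.*

- (a) *The distance $d^{(\infty)}_{{\rm WL},\delta}$ between binary walks started at given states, for any fixed rational $\delta\in(0,1)$.*
- (b) *The distance $d^{(k)}_{\rm WL}$, with $k\le n$, between simple random walks on undirected graphs of degree at most four, started from the distributions proportional to degree.*

### 4.3 From Crude to Accurate Approximation

The amplification also has a consequence that does not depend on NC-SETH.

**Proposition 4.5.** *Suppose that, for some constants $\eta\in(0,\frac12)$, $\beta\ge1$ and $c$, an algorithm separates the two cases of Theorem 4.2 for all stationary binary walks in time $O(n^\beta k_0^c)$. Then $d^{(k)}_{\rm WL}$ between binary walks started at given states can be approximated to any additive error $g$ in time $n^\beta\,\mathrm{poly}(k,1/g,\log n)$.*

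## 5 An Unconditional Lower Bound for Exact Computation

For exact computation the gap may be arbitrarily small. The two chains can then check an arbitrary sequential computation, and the time hierarchy theorem replaces the hypothesis. The proofs are in Appendix A.3.

**Theorem 5.1.** *Fix a rational $\delta\in(0,1)$ and $\varepsilon>0$. The input consists of two binary walks with given start states, as labeled adjacency lists, and a rational $\theta$ of $O(\log n)$ bits. No deterministic multitape Turing machine decides in time $O(n^{2-\varepsilon})$ whether $d^{(\infty)}_{{\rm WL},\delta}\le\theta$.*

**Definition 2 (Tape games).** A *tape game* has a tape of $N$ bits and a finite set of controls, each of which names a tape cell. In each step a prover picks a bit and then a challenger picks a bit. A table maps these two bits, the control and the content of the named cell to a new control and a new content. One control is accepting and one is rejecting, and both are absorbing. The prover wins if the rejecting control is never reached.

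The next lemma is the simulation of time by alternating space (Chandra et al., 1981), with leading constant one. Its layout follows the oblivious simulation of Pippenger and Fischer (1979).

**Lemma 5.2.** *Fix a deterministic multitape Turing machine that halts in fewer than $2^N$ steps on inputs of length $N$. From such an input one can construct, in time $N^{O(1)}$, a tape game with $N$ tape bits and $N^{O(1)}$ controls. The prover wins it if and only if the machine accepts.*

## 6 Concluding Remarks

Under NC-SETH, the dynamic program over pairs of states has the optimal exponent for the depth-$k$ and discounted WL distances on graphs of out-degree two. The bounds apply to any method, including sampling and learned surrogates that can be built within the time bound. Faster algorithms with guarantees will have to use structure in the graphs beyond sparsity.

**Limitations.** The approximation lower bounds are conditional. Theorem 5.1 is unconditional, but it concerns exact values and does not cover random-access machines. On undirected graphs we prove only multiplicative hardness. We give no matching upper bound for $d_{\rm OTC}$, for $d^{(\infty)}_{\rm WL}$, or for the problems of Theorems 4.4 and 5.1. We also do not determine the exponent for dense chains.

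## A Proofs and Technical Details

### A.1 Proofs from Section 3

**Proof of Proposition 3.1.** Call the two pairs $(P,Q)$ and $(P',Q')$.

(a) One side runs $P$ and the other runs $Q$. Each side then runs $P'$ if its output was $0$, and $Q'$ if it was $1$. If the first outputs agree, zero masks make the final outputs agree. If they differ, the least conditional probability of a final disagreement is $\partial'$, by symmetry. So the distance is $\partial\partial'$.

(b) Apply (a) with the following second pair. Both programs read $j$ locked coins as an integer $z$. One outputs $0$, and the other outputs $\mathbf 1[z<\lambda2^j]$. This pair has distance $\lambda$ and width three.

(c) Run the pair $32$ times and store the outputs $b\in\mathbb F_2^{32}$. Read $\alpha\in\mathbb F_2^{32}$ from locked coins and output $\langle\alpha,b\rangle$. Given the past, each run ends in agreement with probability at most $1-\partial$, and this value is attainable. If the stored vectors differ, the outputs differ with probability $\frac12$. ∎

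**Proof of Proposition 3.2.** Squaring by (a) and then applying (c) maps a distance $x$ to
$$f(x)=\tfrac12\big(1-(1-x^2)^{32}\big),$$
at the cost of a constant factor in length and width. The function $f$ is increasing on $[0,1]$, and $f(x)\le16x^2$. For $0<x\le\frac1{10}$ we therefore have
$$\frac{xf'(x)}{f(x)}\ge2(1-x^2)^{31}\ge2(1-0.31)>\frac43.\tag{4}$$
Also $f(\frac1{16})\le\frac1{16}$ and $f(\frac1{10})\ge\frac12(1-e^{-0.32})>\frac1{10}$. So $f$ has exactly one fixed point $x_*$ in $[\frac1{16},\frac1{10})$.

Choose a dyadic $\lambda$ with
$$\lambda a\le x_*e^{-g/100},\qquad \lambda(a+g)\ge x_*e^{g/100}.$$
The admissible values form an interval in $[\frac1{32},\frac12]$ whose endpoints have ratio at least $(1+g)e^{-g/50}\ge1+g/2$. So $O(1+\log(1/g))$ bits suffice, and $\lambda$ is found by approximating $x_*$ by bisection.

Scale the distance by $\lambda$ and then apply $f$ a total of $j$ times. By (4), if $\partial\le a$ the result is at most $x_*\exp(-(4/3)^jg/100)$. If $\partial\ge a+g$ it is at least
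$$\min\big\{\tfrac1{10},\ x_*\exp\big((4/3)^jg/100\big)\big\}.$$
It suffices to take $j=\log_{4/3}(1/g)+O_\xi(1)$. ∎

**Proof of Proposition 3.3.** Let $v$ be the least power of two with $2^v\ge2M(T+1)2^w$. Then $v\ge2w$ and $2^v=\mathrm{poly}(T)$.

Each new program runs the old one $M$ times and keeps a register $(s_1,s_2)\in\mathbb F_{2^v}^2$, initially zero. After each formerly locked coin $b$, and after each output $b$, it reads $v$ fresh coins as a field element $\alpha$ and updates
$$(s_1,s_2)\leftarrow(\alpha,\ s_1+s_2\alpha+b\alpha^2).$$
After the last run it shortens the register. For $u=v/2,v/4,\dots,w$, it views the $4u$ register bits as a polynomial $\phi$ of degree at most three over $\mathbb F_{2^u}$. It reads $\alpha\in\mathbb F_{2^u}$ and replaces the register by $(\alpha,\phi(\alpha))$. The final register is the output. The length, width and form of the output are as claimed.

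For the upper bound, play an optimal legal strategy in each run and use zero masks on the new coins. The outputs agree unless some run ends in disagreement.

For the lower bound, call an update a *collision* if the two sides enter it with different data and leave with equal registers. This requires the first program's $\alpha$ to be a root of a nonzero polynomial determined by the past. That $\alpha$ is uniform given the past. So under any strategy a collision occurs with probability at most
$$2M(T+1)2^{-v}+3\sum_{i\ge0}2^{-2^iw}\le7\cdot2^{-w}\le\zeta.$$
By (3), each run feeds different bits to the two registers with conditional probability at least $\partial$. If this ever happens and no collision occurs, the outputs differ. ∎

**Proof of Proposition 3.4.** Let $K=\lceil\hat T/\zeta\rceil$ and $k_0=\hat T+K$. For each program, keep the reachable states of layers $0,\dots,\hat T-1$ and give them a blank label. For each reachable output $o$, add a path $(o,1)\to\dots\to(o,K+1)$ with label $o$. Redirect to $(o,1)$ all transitions that produce output $o$. Add edges from $(o,K)$ and $(o,K+1)$ to the start state.

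This is an irreducible binary walk. Its return times to the start are $k_0$ and $k_0+1$, so it is aperiodic. The stationary weight of a state is proportional to the probability of visiting it in one cycle. These probabilities have $O(\hat T)$ bits and are computed in one pass. The blank states have total weight at most $\zeta$.

*Upper bound.* Use an optimal mask when both walks are in the same program layer, and the zero mask otherwise. This coupling is time-homogeneous. If the walks start together, they return together. So the pair of start states is recurrent, and its class carries a stationary law. The marginals of this law are stationary, so they equal $\nu^{\mathbf X}$ and $\nu^{\mathbf Y}$. Its cost is $\hat\partial\,(K+\frac12)/(k_0+\frac12)\le\hat\partial$.

*Lower bound.* Fix a Markovian coupling and $k\ge k_0$. Let $\sigma_1<\sigma_2$ be the first two visits of $X$ to its start state at or after time $k-k_0$. Define $\tau_1<\tau_2$ likewise for $Y$. The cycles in progress at time $k$ began at some $\sigma_i$ and $\tau_j$. So if the labels agree at time $k$, then either $X_k$ is blank or, for some $i,j\in\{1,2\}$, the runs begun at $\sigma_i$ and $\tau_j$ have equal outputs.

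Fix $i,j$ and condition on the past up to the stopping time $\max(\sigma_i,\tau_j)$.

- If $\sigma_i=\tau_j$, the coupling acts as a strategy for the pair. The outputs agree with probability at most $1-\hat\partial$.
- Otherwise, each of the last $w$ coins of the later run is tossed strictly after the corresponding coin of the earlier run, and is fair given the past. These coins are part of the outputs, so the outputs agree with probability at most $2^{-w}\le\zeta$.

Hence the labels agree at time $k$ with probability at most $\zeta+4(1-\hat\partial+\zeta)$. ∎

### A.2 Proofs from Section 4

**Proof of Proposition 4.1.** After multiplying $D$ by a constant, we may assume that $F$ is a complete binary tree of NAND gates of depth $D\ge1$. Each leaf is a literal of $A_i$ or of $B_j$.

*Parameters.* Choose powers of two $h$ and $q$ with $\sqrt N\le h<2\sqrt N$ and $4hD\le q<8hD$. Put $\mu=\lceil N/\log_2h\rceil=O(N/\log N)$. Since $D=N^{o(1)}$,
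$$q^\mu\le2^Nh\,(8D)^\mu=2^{N+o(N)},\qquad h\log q=o(N).\tag{5}$$
The first bound will control the verifier's memory, and the second the length of a message. Fix $H\subset\mathbb F_q$ of size $h$. Index both lists by $H^\mu$, repeating entries if necessary.

*Polynomials.* For a node $u$ of $F$, let $V_u(z_1,\dots,z_{2\mu})$ be the polynomial with individual degrees below $h$ that agrees on $H^\mu\times H^\mu$ with the value of $u$. Let $Z(t)=\prod_{b\in H}(t-b)$, and let $\mathsf R_i$ denote reduction modulo $Z(z_i)$. For a gate $u$ with children $u_0,u_1$, put
$$G_{u,i}=\mathsf R_{i+1}\cdots\mathsf R_{2\mu}\,(1+V_{u_0}V_{u_1}),\qquad0\le i\le2\mu.$$
These polynomials have individual degrees below $2h$. They satisfy $G_{u,0}=V_u$ and $G_{u,i-1}=\mathsf R_iG_{u,i}$.

*The protocol.* The verifier draws $z\in\mathbb F_q^{2\mu}$ uniformly, sets $u$ to the root and sets $v=0$. While $u$ is a gate, it does the following.

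1. For $i=1,\dots,2\mu$, the current claim is $v=G_{u,i-1}(z)$. The prover sends a univariate polynomial $\phi$ of degree below $2h$. The verifier tests whether $(\phi\bmod Z)(z_i)=v$. It then draws $r\in\mathbb F_q$ and sets $z_i\leftarrow r$ and $v\leftarrow\phi(r)$.
2. The claim is now $v=G_{u,2\mu}(z)$. The prover sends $v_0,v_1\in\mathbb F_q$. The verifier tests whether $v=1+v_0v_1$. It then draws a bit $c$ and sets $u\leftarrow u_c$ and $v\leftarrow v_c$.

At a leaf it tests the claim $v=V_u(z)$. There are $R=D(2\mu+1)+1$ tests, and the protocol continues whether or not they pass.

If there is no satisfying pair, then $V_{\rm root}=0$. The prover passes every test by sending the restriction of $G_{u,i}$ to the $i$th variable in step 1, and the true values $V_{u_0}(z),V_{u_1}(z)$ in step 2.

Otherwise $V_{\rm root}\ne0$, and the first claim is false with probability at least $(1-h/q)^{2\mu}$. Suppose that a claim is false and its test passes. In step 1, $\phi$ differs from the true restriction, so the next claim is false with probability at least $1-2h/q\ge1-\frac1{2D}$. In step 2, one of $v_0,v_1$ is wrong, so the next claim is false with probability at least $\frac12$. A false claim at a leaf fails its test. Thus every prover fails some test with probability at least
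$$2^{-D}\Big(1-\frac1{2D}\Big)^{2\mu(D+1)}\ge2^{-D-4\mu}=:\rho.$$

*The programs.* Both programs store $u$. Program $P$ stores $z_1,\dots,z_\mu$, and $Q$ stores $z_{\mu+1},\dots,z_{2\mu}$. The verifier's random choices are locked coins. Both programs read them, and each retains only its own coordinates of $z$.

A message is a block of unlocked coins. Each program keeps the block it read as its *share*, and the message is the sum of the two shares. This sum is the block of masks, so the strategy chooses it. The value $v$ is also kept as two shares, initially zero. The updates $v\leftarrow\phi(r)$ and $v\leftarrow v_c$ are linear, so each program applies them to its own shares.

For a leaf $u$, the polynomial $V_u$ depends on only one program's half of $z$. Interpolating one variable at a time tabulates all these polynomials in time $2^Dq^\mu N^{O(1)}$.

Each test is therefore a predicate $\mathrm{fail}(x,y)$ of two strings of a fixed length $s=O(h\log q)$. The string $x$ holds $P$'s shares of $v$ and of the message. It also holds $z_i$ or $V_u(z)$ if the test needs it and $P$ has it, and zero otherwise. The string $y$ is defined likewise for $Q$.

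*Checking one test.* At each test, after the message, the programs read $j=\lceil\log_22R\rceil$ locked coins. The first time these are all zero, they freeze $x$, $y$ and the index of the test, and ignore the rest of the protocol. If this never happens, they use $x=y=0$ and $\mathrm{fail}\equiv0$.

Finally they read $x',y'\in\{0,1\}^s$ and bits $c_0,c_1,c_2$ from locked coins.

- $P$ outputs $c_0$ if $x'=x$, and $c_1$ otherwise.
- $Q$ outputs $c_0\oplus\mathrm{fail}(x',y')$ if $y'=y$, and $c_2$ otherwise.

Unless $(x',y')=(x,y)$, the outputs are independent fair bits. Given the frozen data, they therefore differ with probability
$$a+4^{-s}\,\mathrm{fail}(x,y),\qquad a=\tfrac12(1-4^{-s}).$$
So $\partial=a$ when there is no satisfying pair.

Suppose there is one, and fix a legal strategy. It defines a randomized prover, which simulates the unlocked coins itself and draws each block of $j$ stopping coins uniformly among the nonzero strings. Let $\pi_l$ be the probability that this prover fails test $l$, so that $\sum_l\pi_l\ge\rho$. The programs freeze a failed test with probability
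$$\sum_{l=1}^R2^{-j}(1-2^{-j})^{l-1}\pi_l\ge\frac{\rho}{8R}.$$
Hence $\partial\ge a+g$ for $g=4^{-s}\rho/(8R)=2^{-o(N)}$.

The length is $N^{O(1)}$. The width is $q^\mu2^{D+O(s)}N^{O(1)}$, which is $2^{N+o(N)}$ by (5). ∎

**Proof of Theorem 4.2.** Put $\zeta=\eta/13$, choose $M$ with $0.9^M\le\zeta$, and put $\xi=\eta/M$. Apply Propositions 4.1, 3.2, 3.3 and 3.4 in this order. All lengths stay $2^{o(N)}$ and all widths stay $2^{N+o(N)}$.

If there is no satisfying pair, then $d_{\rm OTC}\le\hat\partial\le M\xi=\eta$. Otherwise $\hat\partial\ge1-2\zeta$, and so $d^{(k)}_{\rm WL}\ge1-13\zeta=1-\eta$ for $k\ge k_0$. ∎

**Proof of Corollary 4.3.** We may assume that $\eta$ is rational and $\varepsilon<1$. Apply Theorem 4.2 with $\eta/2$, and take $k=k_0$ and $\delta=\eta/(2k_0)$.

If there is no satisfying pair, all four distances are at most $\eta$ by (1). Otherwise $d_{\rm OTC}\ge d^{(\infty)}_{\rm WL}\ge d^{(k)}_{\rm WL}\ge1-\eta$, and (1) gives
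$$d^{(\infty)}_{{\rm WL},\delta}\ge(1-\delta)^{k_0}(1-\eta/2)\ge1-\eta.$$
Any of the algorithms would therefore solve Formula-Pair in time $2^{(2-\varepsilon)N+o(N)}$. ∎

**Proof of Theorem 4.4.** Take $\zeta=\frac14$, $L=4^w$, $M$ with $0.9^M\le\frac14$, and $\xi=1/(4LM)$. Propositions 4.1, 3.2 and 3.3 give an unlocked pair with $\hat\partial\le1/(4L)$ or $\hat\partial\ge\frac12$, according to the answer.

View each output as an integer $o\in[0,L)$. Read $2w$ more coins as an integer $z$ and output $\mathbf 1[z<o]$. Different values of $o$ give output probabilities at least $1/L$ apart, and equal values can be coupled perfectly. So this Boolean pair has distance at most $1/(4L)$ or at least $1/(2L)$.

Raise it to the power $t=\lceil2^{\varepsilon N/2}\rceil$ by Proposition 3.1(a), always using the original pair as the second factor. The width only doubles. We obtain an unlocked pair $(P,Q)$, of some length $T$ and width $W$, whose distances in the two cases are separated by a factor $2^t$.

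The chains below have at most $n=t\,2^{N+o(N)}$ states. Then $n^{\varepsilon/4}=o(t)$ and $n^{2-\varepsilon}=2^{(2-\varepsilon^2/2)N+o(N)}$. It therefore suffices to make each distance a known positive multiple of $\partial(P,Q)$.

(a) View each program as a binary walk. Make the final states absorbing and label them by their outputs. Label all other states $0$. Then $d^{(\infty)}_{{\rm WL},\delta}=(1-\delta)^T\partial(P,Q)$.

(b) Turn each program into a layered undirected graph. Each transition gets a vertex of its own, joined to its source state. The vertices of the transitions entering a state become the leaves of a tree rooted at that state. This tree has at most two children per node and all leaves at depth $\lceil\log_22W\rceil$.

Call the number of layers below a vertex its *height*, with final states at height zero. Vertices of height $j\ge1$ all have the same number $d_j\in\{1,2\}$ of lower neighbours. Let $k-1$ be the height of the start states.

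Each of the graphs $G_1,G_2$ contains two copies of the graph of $P$, two copies of the graph of $Q$, and two *apexes* of height $k$.

- In $G_1$, one apex is joined to the two starts of $P$, and the other to the two starts of $Q$.
- In $G_2$, each apex is joined to its own start of $P$ and its own start of $Q$.

Attach pendant vertices so that every vertex listed so far has degree four. Label the final states by their outputs, and label everything else $0$.

Run (2) with $\delta=0$ on the disjoint union of $G_1$ and $G_2$. Each $C^{(j)}$ is a pseudometric. By Kantorovich duality, equal masses at points at distance zero cancel in $d_{\rm W}$. Call a vertex *$j$-silent* if no vertex labeled $1$ lies within $j$ steps of it. Any two $j$-silent vertices are at $C^{(j)}$-distance zero.

Let $x,y$ have height $j\ge1$. Apart from the lower neighbours, all their neighbours are $(j-1)$-silent. Hence
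$$C^{(j)}(x,y)=\frac{d_j}4\,d_{\rm W}\big(\mathrm{low}(x),\mathrm{low}(y);C^{(j-1)}\big),$$
where $\mathrm{low}(x)$ is uniform on the lower neighbours of $x$. Up to the factors $d_j/4$, this is the backward recursion for $\partial$. So starts of the same program are at $C^{(k-1)}$-distance $0$. Starts of different programs are at distance $\kappa\,\partial(P,Q)$, where $\kappa=\prod_{j=1}^{k-1}(d_j/4)$. Consequently every apex of $G_1$ is at $C^{(k)}$-distance $\kappa\,\partial(P,Q)/4$ from every apex of $G_2$.

The apexes are $(k-1)$-silent. By induction on $j\le k$, every other vertex of $G_1$ is at $C^{(j)}$-distance zero from its copy in $G_2$. These vertices cancel in the final transport problem. Thus $d^{(k)}_{\rm WL}=\omega\kappa\,\partial(P,Q)/4$, where $\omega$ is the stationary weight of the two apexes. ∎

**Proof of Proposition 4.5.** Let $P$ and $Q$ run the two walks for $k$ unlocked steps. Locked coins then select a uniformly random parity of the binary code of the label. A last locked coin decides whether both programs output their parities, or $P$ outputs $0$ and $Q$ outputs $1$. This pair has width $O(n)$, length $k+O(\log n)$ and distance $\frac12+\frac14d^{(k)}_{\rm WL}$.

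Apply Propositions 3.2–3.4 as in the proof of Theorem 4.2, with gap $g/12$, for every $a$ in a grid of spacing at most $g/12$ in $[\frac12,1]$. Each call to the assumed algorithm establishes either $\partial>a$ or $\partial<a+g/12$. Together the answers determine $\partial$ to within $g/4$. ∎

### A.3 Proofs from Section 5

**Proof of Lemma 5.2.** Let the machine idle after halting, and consider times $0\le t<2^N$. Let $v(t)$ be the number of trailing zeros of $t$, with $v(0)=N$. For a given tape, write $\mathrm{pos}(t)$ for the position of its head at time $t$. The game maintains one *claim* about the value of one of the following:

- the state of the machine at time $t$;
- a given bit of $\mathrm{pos}(t)\bmod2^{N+4}$ on a given tape;
- the symbol at offset $o$ from the head of a given tape at time $t$, where $|o|\le3\cdot2^{v(t)}$.

The first claim is that the state at time $2^N-1$ is accepting. Claims with $t=0$ are checked against the input, which is built into the table.

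To defend a claim with $t\ge1$, the prover announces other values one at a time. After each announcement the challenger either lets it stand or makes it the new claim.

*Local claims.* The state and the symbols with $|o|\le1$ are determined by the state and the symbols with $|o|\le2$ at time $t-1$. A bit of $\mathrm{pos}(t)$ is determined by those data and the bits of $\mathrm{pos}(t-1)$, read from the lowest with one carry. The prover announces these values. If all of them stand, the game accepts or rejects according to whether they imply the claim.

*Symbols with $|o|\ge2$.* Let $j$ be the largest integer with $2^j<|o|$ and $j\le v(t)$, and put $t'=t-2^j$. The head cannot have visited the cell between times $t'$ and $t$. So the cell held the same symbol at time $t'$, at offset
$$o'=o+\mathrm{pos}(t)-\mathrm{pos}(t'),\qquad|o'|\le|o|+2^j.$$
If $j<v(t)$, then $|o|\le2^{j+1}$ and $v(t')=j$. If $j=v(t)$, then $|o'|\le4\cdot2^j$ and $v(t')\ge j+1$. In both cases $|o'|\le3\cdot2^{v(t')}$, so $(t',o')$ is allowed in a claim.

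Moreover $|o|,|o'|\le2^{j+2}$, so we may compute $o'$ modulo $2^{j+4}$. The prover announces the lowest $j+4$ bits of $\mathrm{pos}(t)$, and each bit that stands is added to the offset in its place. Then $t$ is replaced by $t'$, and the bits of $\mathrm{pos}(t')$ are announced and subtracted in the same way. The game continues with the claim about $(t',o')$.

*Correctness.* Each new claim either concerns an earlier time, or replaces a symbol claim by a position claim at the same time. So the game ends. From a true claim, the prover wins by telling the truth. From a false claim, the challenger takes up the first false announcement. If there is none, the game either rejects or moves to another false claim. So the challenger wins.

*Memory.* The tape holds $t$, with the low bits of the offset, in two's complement, written over trailing zeros of $t$. The control holds the location of the boundary, the four remaining bits of the offset, the claimed value, and a constant number of counters of size $O(N)$. In the step above, $2^j$ divides both $t$ and $t'$, so the boundary can stay at $j$ throughout. Finding $j$, moving the boundary, erasing the offset and adding $\pm2^i$ are all done by scans in place. Hence $N^{O(1)}$ controls suffice. ∎

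**Proof of Theorem 5.1.** Assume $\varepsilon<1$. By the time hierarchy theorem (Hennie and Stearns, 1966), some language is decidable in fewer than $2^N$ steps for all large $N$, but not in time $O(2^{(1-\varepsilon/3)N})$ on any deterministic multitape machine. Take the game of Lemma 5.2 for this language. Encode its controls by $O(\log N)$ bits, and treat unused codes as rejecting.

The walk $\mathcal X$ stores the first half of the tape, and $\mathcal Y$ stores the second half. Each stores a share of the control, which is the XOR of the two shares. They start in the initial configuration of the game and repeat the following round.

1. Each reads one coin. The mask is the prover's bit.
2. Each reads a block of coins as a triple $(c,i,b)$. Here $c$ is the challenger's bit, and $(i,b)$ is a *guess* of the cell to be written and its new content. A walk that owns the cell $i$ it has read records the old content and writes $b$. Otherwise it records $0$.
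3. Each reads a block of coins as its share of the new control.
4. Let $x,y\in\{0,1\}^s$ be the two *views*, where $s=O(\log N)$. A view consists of the old share, the coins read in steps 1–3 and the recorded bit. Now $\mathcal X$ reads $s$ coins $y'$ and shows the label $(x,y',\mathrm{fail}(x,y'))$ for one time step. Meanwhile $\mathcal Y$ reads $s$ coins $x'$ and shows the label $(x',y,0)$.

All other states have a blank label. We set $\mathrm{fail}(x,y)=1$ exactly when one of the following holds:

- the two triples differ;
- the new control is rejecting;
- the guess is right, and the new control is not the one that the table prescribes.

The labels in step 4 agree only if $y'=y$, $x'=x$ and $\mathrm{fail}(x,y)=0$. Given the views, they therefore differ with probability at least $1-2^{-s}+2^{-s}\mathrm{fail}(x,y)$. The masks $x\oplus y$ attain this bound. Each round has the same length $L=O(\log N)$, so
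$$d^{(\infty)}_{{\rm WL},\delta}\ge\theta:=(1-2^{-s})\sum_{l\ge1}\delta(1-\delta)^{lL}.$$
The number $\theta$ is a rational of $O(\log N)$ bits.

Suppose the prover wins. In a finite game of this kind it has a winning strategy that depends only on the configuration. Choose masks that follow this strategy, keep the triples equal, and equal $x\oplus y$ in step 4. At the first wrong guess, move to the accepting control and stay there. These masks depend only on the current pair of states, and no round fails. So the distance equals $\theta$.

Suppose the challenger wins. It can then force rejection within some fixed number $J$ of steps. Under any coupling, the triple read by $\mathcal X$ is uniform given the past, which includes the prover's bit. So with probability at least $2^{-LJ}$, in each of the first $J$ rounds until a failure occurs, this triple consists of the challenger's winning bit and the right guess. On that event the walks follow the game for as long as no round fails, so one of the first $J$ rounds must fail. The cost therefore exceeds $\theta$ by a positive amount that does not depend on the coupling.

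Each walk has at most $n=2^{N/2}N^{O(1)}$ states. A multitape machine can list them, with their successors and labels, in time $2^{N/2}N^{O(1)}$. An $O(n^{2-\varepsilon})$ algorithm would then decide the language in time $2^{(1-\varepsilon/2)N}N^{O(1)}$, a contradiction. ∎
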